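# The Gain of State-Dependent over Bernoulli Routing for Parallel-Server Channels with Zero Waiting Buffer Capacity and Two Customer Classes

Claude

*Autonomous unpublished manuscript*

**Abstract** *Dai and Feng control two-class loss channels by splitting Poisson traffic with fixed probabilities and admitting optimally in each channel. We study how far a router that observes all channels can improve on this scheme. The model is theirs, extended to $K$ channels: service is exponential at a rate depending only on the channel, and payments satisfy their concavity and submodularity conditions. The system starts empty, and discounted profit is measured above that of rejecting everyone. The largest possible improvement factor is at most $2-1/K$ and equals $2-\Theta((\ln K)^2/K)$. For two channels it lies between $1+2/(3\sqrt3)\approx1.385$ and $3/2$. It is exactly $4/3$ when the two channels have equal service rates and their rewards are non-decreasing concave functions of the number of busy servers. As a by-product, when $K$ exponential servers have freely chosen rates summing to the Poisson arrival rate, the least loss probability without preemption is $(1+o(1))(\ln K)^2/K$.*

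**Keywords** Dynamic programming; Admission control; Bernoulli routing; State-dependent routing; Loss system; Worst-case bound

## 1. Introduction

Traffic offered to parallel channels without waiting room must be both routed and admitted. Dai and Feng [1] proved that, for a class of nonlinear payments, the value function of a two-class channel is concave and submodular, so that optimal admission follows state-dependent thresholds. They then chose fixed routing probabilities to maximize the sum of the channels' value functions. Their admission control is optimal for the traffic each channel receives, but their router ignores the state. This paper asks how much can be gained by removing that restriction.

Static and dynamic controls have been compared in several related settings. For linear payments and long-run average reward, the linear programming argument of Levi and Radovanović [7] bounds the improvement by a factor of 2. Pooling $K$ identical single-server channels attains $2-\Theta(K^{-1/2})$. Rusmevichientong et al. [14] obtained a factor of 2 for reusable products from linear approximations of value functions, and Elmachtoub and Shi [2] proved stronger guarantees for static pricing of one pool. Sums of single-link value functions underlie the separable routing of Ott and Krishnan [11]. The division of capacity among unequal servers was studied by Nath and Enns [10] and Hassin et al. [5], and geometrically decreasing rates appear in Hassin and Ravner [4]. We know of no earlier bound below 2 for the routing problem with arbitrary channels, and of no determination of its dependence on $K$.

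Firstly, we combine the structural theorem of [1] with a fixed-point choice of routing probabilities to bound the improvement by $2-1/K$, for all payments allowed in [1]. Secondly, we show that the true distance from 2 has order $(\ln K)^2/K$. The main work is to prove that a nearly extremal system behaves like a collection of almost permanently busy single servers, and to bound how busy such servers can be. Thirdly, we treat two channels in more detail.

Section 2 formulates the model, and Section 3 contains the comparison equations and main theorems. The examples are constructed in Section 4. The longer proofs are collected in Section 5, and Section 6 states what remains open.

## 2. Model Formulation

There are $K\ge2$ channels. Channel $k$ has $n_k$ exponential servers of rate $\mu_k$ and no buffer. Its state $x=(x_1,x_2)$ counts the customers of each class and lies in
$$S_k=\{x\in\mathbb Z_+^2:|x|\le n_k\},\qquad |x|=x_1+x_2 .$$
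Put $\Delta_iv(x)=v(x+e_i)-v(x)$. Let $\mathcal A$ be the class of functions satisfying
$$\Delta_i\Delta_iv\le\Delta_1\Delta_2v\quad(i=1,2),\qquad \Delta_1\Delta_2v\le0\tag{1}$$
wherever these expressions are defined. These are equivalent to conditions (10)–(12) of [1]. Channel $k$ is paid at rate $h_k(x)$, where $h_k\in\mathcal A$.

Each class is either *shared* or *dedicated*. A shared class arrives in one Poisson stream that may be routed to any channel. A dedicated class has a separate Poisson stream at every channel. Streams are independent, and stream $\sigma$ has rate $\lambda_\sigma\ge0$ and a rejection penalty. We write $\lambda_{ik}$ and $l_{ik}$ for the rate and penalty of the stream that feeds class $i$ in channel $k$. The model of [1] has $K=2$ and class 1 shared.

The system starts empty, the discount rate is $\alpha>0$, and $\nu_k=\mu_k+\alpha$. It suffices to consider stationary policies [12]. For such a policy, let $\mathcal L$ be the generator and $A_{ik}$ the state-dependent rate of class $i$ admissions to channel $k$. Let $X=(X_1,\dots,X_K)$ be the state at an independent exponential time of rate $\alpha$. For every function $F$ of the state, Dynkin's formula gives
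$$E\,\mathcal LF(X)=\alpha\,(EF(X)-F(0)).\tag{2}$$
In particular, the admitted flows are
$$f_{ik}:=EA_{ik}=\nu_kEX_{ik}.\tag{3}$$

The *gain* of a policy is $\alpha$ times the excess of its expected discounted profit over that of rejecting everyone. Fixed costs cancel, and each admission saves a penalty. By (3), the gain is $\sum_kEr_k(X_k)$, where
$$r_k(x)=h_k(x)-h_k(0)+\nu_k(l_{1k}x_1+l_{2k}x_2).$$
The *reward* $r_k$ belongs to $\mathcal A$ and vanishes at $0$.

Let $G_k(\beta_k)$ be the optimal gain of channel $k$ alone under Poisson rates $\beta_k=(\beta_{1k},\beta_{2k})$. It is non-decreasing, because extra arrivals can be rejected. The scheme of [1] therefore has gain
$$B=\max\Big\{\sum_kG_k(\beta_k):\ \beta\ge0,\ \sum_{(i,k)\text{ fed by }\sigma}\beta_{ik}\le\lambda_\sigma\ \text{ for all }\sigma\Big\}.$$
Let $D$ be the optimal gain when routing and admission may depend on the whole state. We study
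$$R_K=\sup D/B,$$
where the supremum is over all $K$-channel systems and discount rates with $B>0$.

## 3. The Comparison Equations and Characterization of the Routing Gain

We first consider one channel and drop its index, so that $X=(X_1,X_2)$ is its state. Let $v$ be its optimal value function for the reward $r$ and Poisson rates $\beta$. It is continuous in $\beta$.

**Lemma 3.1** (Dai and Feng [1, Theorem 3.1]) *If $r\in\mathcal A$, then $v\in\mathcal A$.*

Put $d_i(x)=\Delta_iv(x)$, with $d_i(x)=-\infty$ when the channel is full, and use the convention $0\cdot\infty=0$. Define
$$b_i(x)=d_i(x)^+,\qquad a_i=b_i(0),\qquad \delta_i(x)=a_i-d_i(x).$$
By Lemma 3.1, $b_i$ is non-increasing, while $\delta_i$ is non-negative and non-decreasing. The optimality equation is
$$\alpha v(x)=r(x)+\beta\cdot b(x)-\mu\sum_ix_id_i(x-e_i).\tag{4}$$
At $x=0$ it gives $G=\alpha v(0)=\beta\cdot a$. Define the *slack*
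$$s(x)=G+\nu\,a\cdot x-r(x).$$
Then (4) becomes
$$s(x)=\beta\cdot b(x)+\mu\sum_ix_i\delta_i(x-e_i)+\alpha\big(a\cdot x-v(x)+v(0)\big).\tag{5}$$
All three terms are non-negative.

**Lemma 3.2** *For any $\beta$ and any stationary policy of the whole system, put $\xi=Es(X)$. Then*
$$Er(X)=G+\sum_iE[A_id_i(X)-\beta_ib_i(X)]=G+a\cdot f-\xi,\tag{6}$$
$$\xi=\sum_iE[A_i\delta_i(X)+\beta_ib_i(X)].\tag{7}$$

**Proof.** Average (4) and apply (2) to $v$. This gives the first equality in (6). The second follows from the definition of $s$ and (3). Comparing them gives (7). □

**Theorem 3.1** *Every system of Section 2 satisfies $D\le(2-1/K)B$.*

**Proof.** For $u\in\mathbb R_+^K$, let $Q(u)$ be the set of probability vectors $q$ with
$$\max_k(1-q_k)u_k\le(1-1/K)\sum_kq_ku_k .$$
This set is convex, and $Q$ has a closed graph.

The set is also non-empty. If at most one $u_k$ is positive, put all mass on a largest coordinate. Otherwise choose $t>0$ so that the numbers $q_k=(1-t/u_k)^+$ sum to one, taking $q_k=0$ when $u_k=0$. Then $(1-q_k)u_k\le t$, and convexity gives
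$$\sum_kq_ku_k=t\sum_k\frac{q_k}{1-q_k}\ge\frac{tK}{K-1}.$$

Give every dedicated class its full rate. By Kakutani's fixed-point theorem, we can split each shared class $i$ as $\beta_{ik}=\lambda_iq_{ik}$ with $(q_{ik})_k\in Q((a_{ik})_k)$, where the $a_{ik}$ are computed at these same rates.

Sum (6) over the channels under an optimal dynamic policy. A dedicated class contributes at most zero to the expectations. A shared class contributes at most the expectation of
$$\lambda_i\max_kb_{ik}-\sum_k\beta_{ik}b_{ik}\le\lambda_i\max_k(1-q_{ik})a_{ik}\le(1-1/K)\sum_k\beta_{ik}a_{ik}.$$
Hence $D\le(2-1/K)\sum_kG_k\le(2-1/K)B$. □

To sharpen this bound, call each of $X_{1k}$, $X_{2k}$ and $|X_k|$ a *counter* of weight $\nu_k$. Counters are *disjoint* if no pair $(i,k)$ is counted twice. For disjoint counters $U_1,\dots,U_J$ with weights $w_1,\dots,w_J$, define the *waste*
$$\omega=\sum_jw_jP(U_j\ne1).$$

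**Lemma 3.3** *Suppose that, under a stationary policy, the total admission rate to the counters is at most $\lambda+Y$, where $\lambda>0$ is a constant and $Y\ge0$ depends on the state. If*
$$\omega+EY\le\zeta\lambda\qquad\text{and}\qquad\sum_jw_j\ge(1-\zeta)\lambda,$$
*then $\omega\ge(1-o(1))\,\lambda\,(\ln\zeta)^2/J$. The $o(1)$ term depends only on $\zeta$ and vanishes as $\zeta\to0$. The same holds with $\alpha=0$ for a stationary distribution.*

**Lemma 3.4** *There are absolute constants $\varepsilon_0,C>0$ with the following property. Suppose $B>0$ and $D=(2-\varepsilon)B$ with $\varepsilon\le\varepsilon_0$. Then, under an optimal dynamic policy, some family of at most $2K$ disjoint counters satisfies the hypotheses of Lemma 3.3 with $\zeta=C\sqrt\varepsilon$ and has $\omega\le C\varepsilon\lambda$.*

Both lemmas are proved in Section 5. They lead to the main result.

**Theorem 3.2** *There is an absolute constant $c>0$ such that, for all $K\ge2$,*
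$$c\,\frac{(\ln K)^2}{K}\ \le\ 2-R_K\ \le\ \frac2K+8K\sinh^2\frac{\ln K}{2K}=(2+o(1))\frac{(\ln K)^2}{K}.$$

**Proof.** The right inequality is Example 4.1. For the left, write $D=(2-\varepsilon)B$. Theorem 3.1 gives $\varepsilon\ge1/K$, which settles bounded $K$. We may thus assume that $K$ is large and $\varepsilon\le K^{-1/2}$. Lemmas 3.3 and 3.4 then give
$$C\varepsilon\ge\frac{(\ln(C\sqrt\varepsilon))^2}{4K}\ge\frac{(\ln K)^2}{100K}.\qquad\square$$

**Theorem 3.3** *We have $1+\frac2{3\sqrt3}\le R_2\le\frac32$. Among two-channel systems in which $\mu_1=\mu_2$ and each $r_k$ is a non-decreasing concave function of $|x|$, the supremum of $D/B$ is exactly $4/3$.*

**Proof.** The first statement follows from Theorem 3.1 and Example 4.2. In view of Example 4.3, it remains to prove $D\le\frac43B$ under the extra assumptions. The state then reduces to the pair $(x,y)$ of numbers of busy servers, which lies in a rectangle.

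*Step One.* We show that the dynamic value function $V$ is non-decreasing and satisfies (1). On a rectangle in $\mathbb Z^2$, (1) is the local characterization of M$^\natural$-concavity [9]. This property is preserved by sup-convolution of M$^\natural$-concave functions and by restriction to a rectangle [8, Chapter 6].

The arrival operators of value iteration are such convolutions, with the zero function on $\{0,-e_k\}$ or on $\{0,-e_1,-e_2\}$. They also preserve monotonicity. The uniformized departure operator is
$$T_mV(x,y)=xV(x-1,y)+yV(x,y-1)+(m-x-y)V(x,y),\qquad m=n_1+n_2 .$$
It preserves both properties because $\Delta_iT_m=T_{m-1}\Delta_i$. The claim follows by iteration.

*Step Two.* It is therefore optimal to admit whenever possible. When both channels have room, it is optimal to choose channel 1 exactly when $V(x+1,y)\ge V(x,y+1)$. By (1), each channel's admission rate is then non-decreasing in the other's occupancy, so the chain is stochastically monotone.

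Harris [3] proved that a finite monotone chain that jumps only between comparable states preserves positive correlations. Thus any two non-increasing functions of our state have non-negative covariance at each fixed time. The chain starts at its least state, so their means are non-increasing in time. Their covariance at the exponential time is therefore also non-negative.

*Step Three.* Compute the single-channel quantities when a fraction $q$ of the shared traffic, of total rate $\lambda$, goes to channel 1. They do not depend on the class. Write them as $a,b$ for channel 1 and $\bar a,\bar b$ for channel 2. We claim that, under the optimal dynamic policy,
$$E\max(b,\bar b)\le\max\{Eb+a/3,\ E\bar b+\bar a/3\}.\tag{8}$$
This is trivial if $a=\bar a=0$. Otherwise, by symmetry and scaling, let $a=1\ge\bar a$. Put $u=Eb$ and $t=E\bar b\le\bar a$. Since $\max(b,\bar b)\le b+\bar b-b\bar b$, Step Two bounds the left side by $u+t-ut$. If (8) failed, we would have $t(1-u)>1/3$ and $u(1-t)>t/3$. Eliminating $u$ gives $(1-2t)^2<0$, which is impossible.

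The two terms on the right of (8) are continuous in $q$. Hence some $q$ has the first term maximal if $q>0$ and the second maximal if $q<1$. For this $q$, (6) and (8) give
$$D\le G_1+G_2+\tfrac\lambda3\big(qa+(1-q)\bar a\big)\le\tfrac43(G_1+G_2)\le\tfrac43B.\qquad\square$$

## 4. Extremal Examples

All examples have linear payments and zero penalties. The bounds on $B$ hold for every $\alpha$. We bound $D$ by letting $\alpha\downarrow0$, so that the gain of a fixed policy tends to its stationary reward rate.

**Example 4.1** Let class 1 be shared with rate 1, and let class 2 be absent. Put $\theta=(\ln K)/K$ and $\eta_k=e^{-\theta k}$. Channel $k$ has one server of rate $\mu_k=\eta_{k-1}-\eta_k$ and payment $\mu_kx_1$. Its gain at arrival rate $\beta$ is at most $\mu_k\beta/(\mu_k+\beta)\le(\mu_k+\beta)/4$. Hence $B\le1/2$.

Now send each customer to the idle server of least index. Let $N_k$ be the number of idle servers among the first $k$. It increases at rate at most $1-\eta_k$, and it decreases at rate 1 whenever it is positive. In stationarity this gives $P(N_k=j+1)\le(1-\eta_k)P(N_k=j)$, so $EN_k\le1/\eta_k-1$. With $\mu_{K+1}=0$, the mean idle capacity is
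$$W=\sum_k(\mu_k-\mu_{k+1})EN_k\le\sum_k\mu_k\Big(\frac1{\eta_k}-\frac1{\eta_{k-1}}\Big)=4K\sinh^2\frac\theta2 .$$
The reward rate is $1-1/K-W$. Therefore $R_K\ge2-2/K-2W$.

**Corollary 4.1** *Consider loss systems with Poisson arrivals and $K$ exponential servers whose rates sum to the arrival rate. The infimum of the stationary loss probability, over the rates and over stationary non-preemptive assignment rules, is $(1+o(1))(\ln K)^2/K$.*

**Proof.** Let the arrival rate be 1. In Example 4.1, add the unused capacity $1/K$ to the last server. The first $K-1$ servers are unaffected, so the loss probability is at most $\eta_{K-1}+W$.

Conversely, take the servers as counters. The loss probability equals $\omega$. Either it exceeds $\zeta=2(\ln K)^2/K$, or Lemma 3.3 applies with this $\zeta$ and $Y=0$. □

For comparison, Erlang's formula gives a loss probability of order $K^{-1/2}$ for equal rates.

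**Example 4.2** Take two single-server channels, and let class 1 be shared with rate 2. Channel 1 has service rate 1, payment $x_1$ and no class 2 traffic. Channel 2 has service rate $M$, dedicated class 2 traffic of rate $M^2$, and payment $\frac M3x_1+\rho x_2$, where $\rho=\frac43-\frac2{\sqrt3}$.

If channel 2 accepts the two classes at rates $t_1,t_2$ when idle, its gain is
$$\frac{Mt_1/3+\rho t_2}{M+\alpha+t_1+t_2}\le\max\{t_1/3,\rho\}.$$
Consequently
$$B\le\max_{0\le\beta\le2}\Big(\frac\beta{1+\beta}+\max\Big\{\frac{2-\beta}3,\rho\Big\}\Big)=2-\frac2{\sqrt3}.$$

Now send class 1 to channel 1 when it is idle and to channel 2 otherwise. Admit class 2 only while channel 1 is idle. Channel 1 is then busy with probability $2/3$. Balancing entry and exit rates shows that each of the following events has probability $O(1/M)$: both channels are busy, both are idle, and channel 2 serves class 1.

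Thus channel 2 serves class 2 with probability $1/3+O(1/M)$. It admits class 1 at rate $4/3+O(1/M)$ and earns $1/3$ per such customer on average. As $M\to\infty$, the total reward rate tends to
$$\frac23+\frac\rho3+\frac49=\Big(1+\frac2{3\sqrt3}\Big)\Big(2-\frac2{\sqrt3}\Big).$$

**Example 4.3** This example is modelled on Pigou's two-link network [13]. Take shared traffic of rate 2 and $\mu_1=\mu_2=1$. Channel 1 has one server and payment $|x|$. Channel 2 has $n$ servers and payment $|x|/4$. Then
$$B\le\max_\beta\Big(\frac\beta{1+\beta}+\frac{2-\beta}4\Big)=\frac34 .$$
If channel 1 has priority, channel 2 is full with probability at most $2/n$. The reward rate tends to $\frac23+\frac14\cdot\frac43=1$ as $n\to\infty$.

## 5. Justifications of the Deferred Lemmas

We write $u\lesssim t$ when $u\le Ct$ for an absolute constant $C$.

### 5.1 Proof of Lemma 3.3

Choose the time unit so that $\lambda=1$, and order the weights as $w_1\ge\dots\ge w_J$. Let $N_k$ count the indices $j\le k$ with $U_j=0$, and put $\eta_k=(1-\sum_{j\le k}w_j)^+$. Fix a positive integer $L$ with $L\zeta<1$. Let $\varphi$ be a convex function with $\varphi(n)-\varphi(n-1)=\min(n,L)$.

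A departure from a counter $j\le k$ with $U_j=1$ raises $N_k$ by one. An admission lowers $N_k$ by at most one. Initially $N_k=k$, and convexity gives
$$\varphi(k)-\varphi(N_k)\ge\#\{j\le k:U_j=1\}\,\min(N_k+1,L).$$
Applying (2) to $\varphi(N_k)$ therefore yields
$$E\Big[\min(N_k+1,L)\sum_{j\le k}w_j1_{\{U_j=1\}}\Big]\le E[(1+Y)\min(N_k,L)].$$
Put $m=E\min(N_k,L)$. Then $E\min(N_k+1,L)=m+P(N_k<L)\ge m+1-m/L$. It follows that
$$(1-\eta_k)(m+1-m/L)\le m+L\zeta,$$
and hence $1-L\zeta\le(\eta_k+1/L)(1+m)$. Thus
$$EN_k\ge\frac1{y_k}-1,\qquad y_k:=\min\Big\{1,\frac{\eta_k+1/L}{1-L\zeta}\Big\}.$$

We have $y_0=1$ and $0\le(1-L\zeta)(y_{k-1}-y_k)\le w_k$. Summation by parts, with $w_{J+1}=0$, gives
$$\omega\ge\sum_k(w_k-w_{k+1})EN_k\ge\sum_kw_k\Big(\frac1{y_k}-\frac1{y_{k-1}}\Big)\ge(1-L\zeta)\sum_k\frac{(y_{k-1}-y_k)^2}{y_{k-1}y_k}.$$
Each term of the last sum is at least $(\ln(y_{k-1}/y_k))^2$. By the Cauchy–Schwarz inequality, $\omega\ge(1-L\zeta)(\ln y_J)^2/J$.

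Take $L=\lceil1/(\zeta\ln(1/\zeta))\rceil$. Then $L\zeta\to0$, and $\eta_J\le\zeta$ gives $y_J\le\zeta^{1-o(1)}$. For $\alpha=0$, the same proof applies because (2) is the stationary balance equation. □

### 5.2 Lemma 5.1 and Its Proof

In Sections 5.2 and 5.3 we consider one channel. We assume $f_i/2\le\beta_i\le3f_i/2$ for both classes, and put $z=EX=f/\nu$ and $\gamma=10^{-3}$. Since $s(0)=G$,
$$G\,P(X=0)\le\xi.\tag{9}$$

**Lemma 5.1** *If $f_1a_1>0$ and $\xi\le\gamma f_1a_1$, then at least one of the following holds.*

*Type I: $\ \nu E|X_1-1|\le252\,\xi/a_1$.*

*Type II: $\ \nu E(|X|-1)^+\le2\xi/a_1$ and $\nu/2\le f_1+f_2\le2\nu$.*

*The same is true with the classes exchanged.*

**Proof.** *Step One.* We record four consequences of (1).

For $y\le x$, expand the last term of (5) along an increasing path from $0$ to $x$ through $y$. Monotonicity of $\delta_j$ gives
$$s(x)\ge\nu\sum_j(x_j-y_j)\delta_j(y).\tag{10}$$
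Summing $\Delta_i\Delta_iv\le\Delta_i\Delta_jv$ along the $i$th axis gives
$$a_j-b_j(te_i)\le\delta_i(te_i)\qquad(j=1,2).\tag{11}$$
Since $a_1=d_1(0)$, condition (1) at the origin gives
$$\delta_j(e_m)\ge\delta_1(e_2)\qquad(j,m=1,2).\tag{12}$$
Finally, $r$ has non-increasing differences and $r(0)=0$, so it is subadditive. Hence $s(y)+s(y')\le G+s(y+y')$, and (5) implies
$$\sum_j\beta_j\big(b_j(y)+b_j(y')-a_j\big)\le s(y+y').\tag{13}$$

*Step Two.* We show that $z_i\ge2$ implies $\beta_ia_i\le37\xi$.

Triangulate the state triangle by the lines on which $x_1$, $x_2$ or $|x|$ is an integer. The inequalities (1) say that the piecewise linear interpolation is concave across each interior edge; they are the rhombus inequalities of [6]. Since $-s\in\mathcal A$, Jensen's inequality gives a state $x$ with $s(x)\le\xi$ and $x_j\in\{\lfloor z_j\rfloor,\lceil z_j\rceil\}$ for both $j$. In particular $x_i\ge2$.

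Apply (13) with $y=\lfloor x/2\rfloor$ and $y'=x-y$.

- If $x_j\ge2$, then $\beta_j\le3\nu x_j$, and (10) gives $\delta_j(y)\le\delta_j(y')\le3\xi/(\nu x_j)$. The $j$th term is at least $\beta_ja_j-18\xi$.
- If $x_j\le1$, then $\beta_j\le3\nu$ and $a_j-b_j(y)\le\xi/\nu$. The latter follows from (10) when $x_j=1$, and from (10) and (11) when $x_j=0$. The $j$th term is at least $-3\xi$.

This proves the assertion. Since $z_j<2$ implies $\beta_j\le3\nu$, we conclude that for both classes and all $t\ge0$,
$$\beta_j\min(a_j,t)\le3\nu t+37\xi.\tag{14}$$

*Step Three.* For a state $x\ne0$, let $m=1$ if $x_1\ge1$ and $m=2$ otherwise. We claim that
$$\beta_1b_1(e_m)\le7s(x)+74\xi.\tag{15}$$
With $y'=x-e_m$, (13) gives
$$\beta_1b_1(e_m)\le s(x)+\beta_1\big(a_1-b_1(y')\big)+\beta_2\big(a_2-b_2(e_m)-b_2(y')\big).$$
The bracket multiplying $\beta_j$ is at most $\min(a_j,s(x)/\nu)$. If $x$ lies on an axis, this follows from (10) and (11) at $y'$. Otherwise it follows from (10), applied to $\delta_1(y')$ and $\delta_2(e_1)$. Now (14) proves (15).

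*Step Four.* Note that $\xi\le2\gamma\beta_1a_1$. Suppose first that some state has $x_1=0$ and $s(x)\le\beta_1a_1/100$. It is not $0$, because $s(0)=G\ge\beta_1a_1$. By (15), $b_1(e_2)\le a_1/2$. Then (12) and (10) give $s(x')\ge\nu(|x'|-1)^+a_1/2$ for every state $x'$. This is the first inequality of type II. The second follows from
$$\nu P(X\ne0)\le f_1+f_2\le\nu+2\gamma f_1$$
and the bound $P(X=0)\le2\gamma$ given by (9).

Suppose next that there is no such state. Then $P(X_1=0)\le100\xi/(\beta_1a_1)\le1/5$. Hence $\beta_1\ge2\nu/5$ and $\nu P(X_1=0)\le250\xi/a_1$. A minimizer of $s$ has $s\le\xi$, so it has $x_1\ge1$. By (15), $b_1(e_1)\le a_1/2$. Then (10) gives $\nu E(X_1-1)^+\le2\xi/a_1$, and type I holds. □

### 5.3 Lemma 5.2 and Its Proof

The next lemma shows that a type II channel whose classes have very different values does better, on average, by specializing in one class chosen at random.

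**Lemma 5.2** *Suppose that type II holds, that $a_1\min(f_1,f_2)>8\xi$, and that $a_2\notin[a_1/2,2a_1]$. Then there are probabilities $\pi_1+\pi_2=1$, rates $L_j\le4\nu$ with $\pi_jL_j=\beta_j$, and numbers $g_j\le\min\{G(L_je_j),4G(\beta)\}$ such that*
$$\pi_1g_1+\pi_2g_2\ge G(\beta)+c_0a_1\min(f_1,f_2)-3\xi,$$
*where $c_0>0$ is an absolute constant.*

**Proof.** Write $G=G(\beta)$, $\Lambda=\beta_1+\beta_2\in[\nu/4,3\nu]$ and $\rho_j=G+\nu a_j$. Define
$$L_j=\frac{G(\Lambda+\nu)}{\rho_j},\qquad\pi_j=\frac{\beta_j}{L_j},\qquad g_j=\frac{r(e_j)L_j}{L_j+\nu}.$$
Then $L_j\le4\nu$, and $\pi_1+\pi_2=1$ because $G=\beta\cdot a$. The number $g_j$ is the gain from offering class $j$ at rate $L_j$ and admitting only into an empty channel. Also $r(e_j)=\rho_j-s(e_j)$, so $g_j\le\rho_jL_j/\nu\le4G$.

Type II gives $z_j-P(X=e_j)\le2E(|X|-1)^+\le z_j/2$. The terms $s(e_j)$ therefore reduce $\sum_j\pi_jg_j$ by at most $\sum_j\beta_js(e_j)/\nu\le3\xi$. The remaining part is
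$$\sum_j\frac{\pi_j\rho_jL_j}{L_j+\nu}=G\Big(\sum_j\pi_j(L_j+\nu)\Big)\Big(\sum_j\frac{\pi_j}{L_j+\nu}\Big)=G+\frac{G\beta_1\beta_2\nu^2(a_1-a_2)^2}{\rho_1\rho_2(L_1+\nu)(L_2+\nu)}.$$
Choose $i,j$ with $a_j\le a_i/2$. From $\Lambda a_j\le G\le\Lambda a_i$ we get $\rho_i\le4\nu a_i$ and $\rho_j\le5G$. The last fraction is thus at least $\beta_1\beta_2a_i/(2000\nu)$. Finally, $\beta_1\beta_2\ge\nu\min(f_1,f_2)/16$ and $a_i\ge a_1$. □

### 5.4 Proof of Lemma 3.4

Scale the rewards so that $B=1$, and fix an optimal dynamic policy. Let $f_\sigma$ be the total flow that it admits from stream $\sigma$.

*Step One: choice of rates.* Let $\mathcal P$ be the set of feasible rate vectors with $f_{ik}/2\le\beta_{ik}\le3f_{ik}/2$. It is compact and convex, and it contains $f$. By Kakutani's theorem, some $\beta\in\mathcal P$ maximizes $\beta'\mapsto\sum\beta'_{ik}a_{ik}(\beta)$ over $\mathcal P$. Fix this $\beta$.

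Linear programming duality gives prices $p_\sigma\ge0$, written $p_{ik}$ for the stream feeding $(i,k)$, such that
$$\sum_{i,k}(\beta_{ik}-f_{ik})a_{ik}=\sum_\sigma p_\sigma(\lambda_\sigma-f_\sigma)+\frac12\sum_{i,k}f_{ik}|a_{ik}-p_{ik}|.$$
Let $g=\sum_kG_k\le1$. By (6),
$$\sum_\sigma p_\sigma(\lambda_\sigma-f_\sigma)+\frac12\sum_{i,k}f_{ik}|a_{ik}-p_{ik}|+\sum_k\xi_k=2g-D\le\varepsilon.\tag{16}$$
All terms on the left are non-negative. It follows in turn that $g$, $\sum f_{ik}a_{ik}$, $\sum f_{ik}p_{ik}$ and $\sum p_\sigma\lambda_\sigma$ equal $1+O(\varepsilon)$.

*Step Two: every channel is small.* Suppose $f_{ik}>0$. Since $a_i\le\delta_i+b_i$ and $A_{ik}\le\lambda_{ik}$, (7) gives $a_{ik}f_{ik}\le\xi_k+\lambda_{ik}\xi_k/\beta_{ik}$. Hence $a_{ik}f_{ik}^2/\lambda_{ik}\le3\xi_k$. Together with (16), this yields
$$\sum_{f_{ik}>0}p_{ik}f_{ik}^2/\lambda_{ik}\lesssim\varepsilon.$$
Because $p_{ik}\lambda_{ik}\lesssim1$, every $p_{ik}f_{ik}$ is $O(\sqrt\varepsilon)$. For a dedicated stream we also have $f\le f^2/\lambda+(\lambda-f)$. Using (16) again,
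$$\max_kG_k\lesssim\sqrt\varepsilon,\qquad\sum_{(i,k)\text{ dedicated}}(p_{ik}\lambda_{ik}+a_{ik}f_{ik})\lesssim\varepsilon.\tag{17}$$
For small $\varepsilon_0$, some shared class, say class 1, must therefore have $1/3\le p_1\lambda_1\le2$. Choose the time unit so that $\lambda_1=1$.

Call class 1 *active*. Call class 2 active if it is shared and $p_1/8\le p_2\le8p_1$. A pair $(i,k)$ with $i$ active is *regular* if
$$f_{ik}>0,\qquad|a_{ik}-p_i|\le p_i/2,\qquad\xi_k\le\gamma f_{ik}a_{ik}.$$
By (16), the active classes have total rejected flow $O(\varepsilon)$ and total irregular flow $O(\varepsilon)$. For a regular pair, $a_{ik}$ is bounded above and below by positive absolute constants. Assign to each regular pair a type given by Lemma 5.1.

*Step Three: both classes are active.* If a regular pair in channel $k$ has type II, take the single counter $|X_k|$. Otherwise take the counter $X_{ik}$ for each regular pair in that channel.

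In the first case, let $f'_k$ be the irregular flow into the channel. Then $\nu_k\le2(f_{1k}+f_{2k})\lesssim G_k+f'_k$, so (9) gives $\nu_kP(X_k=0)\lesssim\xi_k+f'_k$. Lemma 5.1 now yields
$$\omega\le\sum_jw_jE|U_j-1|\lesssim\varepsilon.\tag{18}$$
The counters receive all regular flow. By (3) and (18), $\sum_jw_j\ge\lambda_1+\lambda_2-O(\varepsilon)$. The lemma holds with $\lambda=\lambda_1+\lambda_2\ge1$ and $Y=0$.

*Step Four: only class 1 is active.* Let $\mathcal K$ be the set of channels in which $(1,k)$ is regular of type II. We claim that
$$\sum_{k\in\mathcal K}\min(f_{1k},f_{2k})\lesssim\sqrt\varepsilon.\tag{19}$$
We treat four groups of channels in $\mathcal K$.

(a) Channels with $a_{1k}\min(f_{1k},f_{2k})\le8\xi_k$ contribute $O(\varepsilon)$.

(b) Channels with $a_{2k}\in[a_{1k}/2,2a_{1k}]$ have $a_{2k}\in[p_1/4,3p_1]$. If class 2 is dedicated, their total class 2 flow is $O(\varepsilon)$ by (17). If it is shared, then $|a_{2k}-p_2|\ge p_1/8$, and the same bound follows from (16).

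(c) Suppose class 2 is dedicated and $\lambda_{2k}<4\nu_k$, and drop the index $k$. Applying (2) to $(|x|-1)^+$ shows that admissions to the non-empty channel have mean rate at most $2\nu E(|X|-1)^+\le4\xi/a_1$. With (9),
$$f_2\le4\nu\xi/G+4\xi/a_1\le16\gamma\nu.$$
Hence $f_1\ge\nu/4$ and $G\ge\nu a_1/8$. The first inequality then gives $f_2\le36\xi/a_1$. These channels also contribute $O(\varepsilon)$.

(d) Lemma 5.2 applies to the set $\mathcal T$ of remaining channels. Maximize
$$\sum_{k\in\mathcal T}\big(t_kg_{1k}+(1-t_k)g_{2k}\big)$$
over $t\in[0,1]^{\mathcal T}$, subject to
$$\sum_{\mathcal T}t_kL_{1k}=\sum_{\mathcal T}\beta_{1k},\qquad\sum_{\mathcal T}(1-t_k)L_{2k}=\sum_{\mathcal T}\beta_{2k}.$$
The point $t_k=\pi_{1k}$ is feasible, and an optimal vertex has at most two fractional coordinates. Send no traffic to those channels, which costs $O(\sqrt\varepsilon)$ by (17). Give every other channel in $\mathcal T$ the single class and rate selected by $t_k$, and keep $\beta$ outside $\mathcal T$.

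This Bernoulli routing is feasible. In particular, if class 2 is dedicated, then $L_{2k}\le4\nu_k\le\lambda_{2k}$ on $\mathcal T$. Therefore
$$1=B\ge g+c_0\sum_{\mathcal T}a_{1k}\min(f_{1k},f_{2k})-O(\sqrt\varepsilon).$$
Since $g=1-O(\varepsilon)$, this proves (19).

*Step Five: the counters when only class 1 is active.* Take $X_{1k}$ for each regular pair of type I, and take $|X_k|$ for each $k\in\mathcal K$ with $f_{1k}\ge f_{2k}$. In the latter channels $\nu_k\lesssim G_k$, so (9) and Lemma 5.1 again give (18).

Let $Y$ be the class 2 admission rate to these counters. By (19), $EY\lesssim\sqrt\varepsilon$, and the counters receive class 1 flow $1-O(\sqrt\varepsilon)$. By (3) and (18), $\sum_jw_j\ge1-O(\sqrt\varepsilon)$. The lemma holds with $\lambda=1$. □

## 6. Concluding Remarks and Future Research

From an empty start, state-dependent routing can improve the gain of the scheme of [1] by a factor of $2-\Theta((\ln K)^2/K)$ and no more. Single servers with geometric rates attain this order. More servers, a second class and the nonlinear payments of [1] do not change it.

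Two constants remain undetermined. One is $R_2$, which we have only placed between $1+2/(3\sqrt3)$ and $3/2$. The other is the leading constant in Theorem 3.2. Our bounds also do not cover non-empty initial states, class-dependent service rates or more than two classes. The last two extensions would need a replacement for Lemma 3.1.
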